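# Black-box initialization of Gaussian posterior approximations from an unknown estimating equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace approximation and Gaussian variational inference are computed by local optimization, so their large-sample guarantees apply only after the basin of the global optimum has been found. In nonconvex problems, polynomial-time methods for finding this basin have relied on an estimator designed for the model at hand. We show that it can be enough for such an estimator to exist.

We consider well-specified models that can be simulated, and whose single-observation likelihood ratios can be evaluated and have third moments at most $B^2$. Errors are averaged over the prior. Suppose that some estimating equation pulls every point of a compact convex set toward the true parameter. Suppose also that it has squared norm at most $V$, in a norm that restricts its dependence on the parameter but allows any square-integrable dependence on the data. We give an algorithm that is never shown this equation and reaches error $\varepsilon$ with sample size and cost polynomial in $B$, $V$, $1/\varepsilon$, the dimension and the diameter. It evaluates likelihoods at $O(BV/\varepsilon^2)$ parameter values, which is optimal for black-box algorithms. Under additional local convexity, smoothness and consistency conditions, it leads to the globally optimal Laplace and variational approximations.

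A second algorithm matches, for any bounded target and fixed $k$, the best estimator that is a sum of functions of $k$ observations, at polynomial cost. Finally, we construct a smooth model in which our method has polynomial cost, while every algorithm that queries only the posterior density and its derivatives needs exponentially many queries.

## 1 Introduction

With enough data, the posterior of a regular parametric model is close to a Gaussian. The Laplace approximation and Gaussian variational inference exploit this by replacing integration with optimization, and their accuracy at the global optimum is well understood, even in growing dimension (Katsevich and Rigollet 2024). Computation near the optimum is also well understood. From a suitable starting point, both optimization and Markov chain Monte Carlo have polynomial guarantees (Belloni and Chernozhukov 2009; Nickl and Wang 2024).

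The difficulty is to obtain the starting point. Local Markov chains can take exponential time to reach the bulk of even a unimodal posterior (Bandeira et al. 2022), and general smooth densities require exponentially many queries (He and Zhang 2025). Positive results either assume an initializer (Balakrishnan et al. 2017) or derive one from the structure of a particular model. A recent example is Wang (2026), who builds convex relaxations for inverse problems governed by elliptic equations.

Xu and Campbell (2022) sought an initializer that needs no such derivation. In fixed dimension, they showed that the Laplace and variational objectives become convex near the true parameter. They proposed starting from the mode of the posterior convolved with a Gaussian, which asymptotically solves a convex problem on compact sets. The gradient of that problem, however, is a ratio of posterior integrals. They estimate it by importance sampling and leave the variance of the estimate as an open problem. It has thus remained unclear when a method that knows nothing about the structure of a model can initialize it in polynomial time.

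Several lines of work come near this question. Simulation-based methods choose summary statistics or scores by regression, by score matching or at random (Fearnhead and Prangle 2012; Shalizi 2021; Jiang et al. 2026). They depend on a function class chosen for the data, or leave a nonconvex fitting problem that is handled by global search (Forneron 2023). The theory of low-degree estimation studies polynomials in the data (Schramm and Wein 2022), and Hopkins and Steurer (2017) turn a good polynomial into an algorithm provided its coefficients can be computed. Sums of arbitrary functions of a few observations form a larger class, which has mainly been used to prove lower bounds (Brennan et al. 2021; Kunisky 2024). A member of that class need not be efficiently computable.

In this work we show that, given a simulator and single-observation likelihood ratios with bounded third moments, the existence of a good moment estimator already yields an efficient algorithm. All guarantees are for a true parameter drawn from the prior.

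1. **Any stable estimating equation of moderate norm can be replaced by a learned one** (Theorem 1). This covers statistics with a strongly monotone mean, nearly unbiased statistics, and convex surrogate losses whose gradients lie in a prescribed kernel space (Proposition 1). Nothing is assumed about the shape of the likelihood. Under local conditions, the global Laplace and variational optima follow (Corollary 1).
2. **Every estimator of bounded order can be matched** at the same sample size and at polynomial cost, for bounded targets (Theorem 2).
3. **The number of parameter values at which likelihoods are evaluated is optimal** among black-box algorithms, up to a constant (Theorem 3).
4. **The posterior density alone does not suffice** (Theorem 4). In a smooth model covered by Theorem 1, every method that sees the data only through the full posterior density needs $\Omega(2^d)$ queries. This includes the smoothed-mode initializer.

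We know of no earlier polynomial-time guarantee of the first two kinds that places no structural or computational restriction on how the comparison estimator processes an observation.

## 2 Posterior approximations and black-box access

Let $\theta_0\sim\Pi_0$ on $\mathbb R^d$, and let $X_1,\dots,X_n$ be i.i.d. from $P_{\theta_0}$ given $\theta_0$. The posterior is $\Pi_n$, with density $\pi_n$ when the prior has one. The symbols $\mathbb P$ and $\mathbb E$ average over $\theta_0$, the data and the randomness of the algorithm. We write $Pf=\int f\,dP$, and $|\cdot|$ for the Euclidean norm.

### 2.1 The two approximations

Put $f_n=-n^{-1}\log\pi_n$. The Laplace approximation is $\mathcal N\big(\theta_n^\star,(n\nabla^2f_n(\theta_n^\star))^{-1}\big)$, where $\theta_n^\star$ is a global minimizer of $f_n$. The variational approximation is $\mathcal N(\mu_n^\star,L_n^{\star2})$, where $(\mu_n^\star,L_n^\star)$ is a global minimizer of

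$$F_n(\mu,L)=\mathbb E_Z f_n(\mu+LZ)-n^{-1}\log\det L,\qquad Z\sim\mathcal N(0,I),$$

over vectors $\mu$ and symmetric matrices $L\succ0$.

### 2.2 Access to the model

Fix a reference distribution $Q$ for one observation, for instance $P_\theta$ at any convenient $\theta$. Write $\phi_\theta=dP_\theta/dQ$, and assume that $\phi_\theta(x)$ is jointly measurable.

**Definition 1.** A *black-box algorithm* may draw parameters from $\Pi_0$, draw observations from $Q$ or from any $P_\theta$, and evaluate $\phi_\theta(x)$ at any $\theta$ and any real or simulated observation $x$. It has no other access to observations. Each such call costs one unit. So does each arithmetic operation, random draw, projection, and evaluation of the target or kernel introduced below.

**Assumption 1.** There are a set $\Theta$ with $\Pi_0(\Theta)=1$ and a number $B\ge1$ such that $Q\phi_\theta^3\le B^2$ for all $\theta\in\Theta$.

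This limits the information in one observation. By Cauchy–Schwarz it implies $Q\phi_\theta^2\le B$. It holds with $B=2$ for every binary regression model, in every dimension (Section 5). We also define

$$\beta=\operatorname*{ess\,sup}_x\int\phi_\theta(x)\,\Pi_0(d\theta)\in[1,\infty].$$

If $\phi_\theta\le B$ for all $\theta$, then $\beta\le B$. If $Q$ is the prior predictive distribution, then $\beta=1$. We do not require $\beta$ to be finite.

## 3 Self-guided initialization

This section defines the estimating equations that we compete with, gives an algorithm that learns a substitute for them, and attaches a local optimization stage. Section 4 explains which models have such an equation. All proofs are in Appendix A.

### 3.1 Guides

The user specifies three things:

- a measurable target $t:\Theta\to\mathcal K$, where $\mathcal K\subset\mathbb R^p$ is compact and convex with diameter $D$;
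- a continuous positive semidefinite kernel $\kappa$ on $\mathcal K$ with $\kappa(\mu,\mu)\le1$, whose reproducing kernel Hilbert space is $\mathcal G$;
- a centering switch $c\in\{0,1\}$, where $c=1$ is allowed when $\mathcal K=\Theta$ and $t(\theta)=\theta$.

The basic choice is $t(\theta)=\theta$, $\kappa\equiv1$ and $c=1$. Other targets are useful in models with symmetries.

Let $\mathcal H$ be the Hilbert space of functions $\psi(x,\mu)\in\mathbb R^p$ with finite norm

$$\|\psi\|_{\mathcal H}^2=\int\sum_{j=1}^p\|\psi_j(x,\cdot)\|_{\mathcal G}^2\,Q(dx).$$

The *drift* of $\psi$ at $\mu$, when the true parameter is $\theta$, is

$$G_\psi(\theta,\mu)=P_\theta\psi(\cdot,\mu)-c\,P_\mu\psi(\cdot,\mu).$$

Terms multiplied by $c$ are omitted when $c=0$.

**Definition 2.** A function $\psi\in\mathcal H$ is a *$(V,a)$-guide* if $\|\psi\|_{\mathcal H}^2\le V$ and there is a function $\alpha\ge0$ with $\Pi_0\alpha^2\le a^2$ such that

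$$\big\langle G_\psi(\theta,\mu),\,t(\theta)-\mu\big\rangle\ \ge\ |t(\theta)-\mu|\,\big(|t(\theta)-\mu|-\alpha(\theta)\big)\qquad\text{for all }\theta\in\Theta,\ \mu\in\mathcal K.\tag{1}$$

The drift of a guide therefore points toward the truth, except within a distance $\alpha(\theta)$ that accounts for bias. A guide may depend on $x$ in a way that is unknown, discontinuous or infeasible to compute.

### 3.2 The algorithm

Algorithm 1 follows the empirical drift of a given $\psi$. For $c=1$ it is a stochastic approximation form of the method of simulated moments (McFadden 1989).

> **Algorithm 1:** Follow$(\psi,x_{1:n},K)$
>
> 1. Let $\mu_1$ be a fixed point of $\mathcal K$.
> 2. For $k=1,\dots,K$:
>    - if $c=1$, draw $\tilde X_k\sim P_{\mu_k}$;
>    - set $v_k=\frac1n\sum_i\psi(x_i,\mu_k)-c\,\psi(\tilde X_k,\mu_k)$ and $S_k=\sum_{j\le k}|v_j|^2$;
>    - set $\mu_{k+1}=\operatorname{proj}_{\mathcal K}\big(\mu_k+Dv_k/\sqrt{2S_k}\big)$, with no move if $S_k=0$.
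> 3. Return $\mu_k$ for a uniformly random $k\in\{1,\dots,K\}$.

Algorithm 2 practises on simulated problems. After each attempt it knows both the truth and its own answer. It then adds to $\psi$ a difference of likelihood ratios that distinguishes the two, directed along the error.

> **Algorithm 2:** Self-guided initialization$(X_{1:n},N,K)$
>
> 1. Set $\psi_1=0$ and draw $s^\star$ uniformly from $\{1,\dots,N\}$.
> 2. For $s=1,\dots,s^\star-1$:
>    - draw $\theta_s\sim\Pi_0$ and an i.i.d. sample $X^{(s)}_{1:n}$ from $P_{\theta_s}$;
>    - set $\hat\mu_s=\text{Follow}(\psi_s,X^{(s)}_{1:n},K)$;
>    - set $\psi_{s+1}(x,\mu)=\psi_s(x,\mu)+\big(t(\theta_s)-\hat\mu_s\big)\big(\phi_{\theta_s}(x)-c\,\phi_{\hat\mu_s}(x)\big)\,\kappa(\hat\mu_s,\mu)$.
> 3. Return $\hat t=\text{Follow}(\psi_{s^\star},X_{1:n},K)$.

**Theorem 1.** Suppose Assumption 1 holds and a $(V,a)$-guide exists. Then for all $n,N,K\ge1$, the output of Algorithm 2 satisfies

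$$\big(\mathbb E|\hat t-t(\theta_0)|^2\big)^{1/2}\le a+\sqrt V\,\eta_n+\sqrt{\frac{2BV}{N}}+\frac{(8BVD^2)^{1/4}}{K^{1/8}},\qquad \eta_n=\min\Big\{\Big(\frac\beta n\Big)^{1/2},\Big(\frac{2B^2}n\Big)^{1/4}\Big\}.\tag{2}$$

The algorithm is black-box, costs $O(N^2(n+Kp))$, and evaluates $\phi_\theta$ at no more than $2(N-1)$ values of $\theta$.

In particular, the error is at most $a+3\varepsilon$ when

$$n\ge\min\{\beta V/\varepsilon^2,\ 2B^2V^2/\varepsilon^4\},\qquad N\ge2BV/\varepsilon^2,\qquad K\ge(8BVD^2)^2/\varepsilon^8.$$

None of $V$, $a$, $B$ and $\beta$ is an input, so (2) holds for all guides at once. The algorithm is not a search over prior draws. In high dimension, all $N$ draws will typically be far from $\theta_0$.

The proof combines three familiar ideas. Likelihood ratios represent the functionals $T\mapsto P_\theta T$ in $L^2(Q)$, as in the theory of unbiased estimation of Barankin (1949) and Parzen (1959). The update is analysed like a perceptron (Novikoff 1962). Training takes place at points visited by the learner itself, as in Ross et al. (2011).

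The observation that joins them is that Algorithm 1 has small regret for every $\psi$, however badly behaved. Thus $\psi_s$ has little positive correlation with its next update, whereas a guide has a large positive correlation with every update that follows a large error. Large errors therefore cannot persist.

### 3.3 The Laplace and variational stages

For constants $r>0$ and $0<\lambda\le\ell$, put $\bar l=r\lambda/(14\ell\sqrt d)$. Let $\mathcal E_n$ be the event that the following hold.

1. The function $f_n$ is $C^2$, with $\|\nabla^2f_n\|\le\ell$ on $\mathbb R^d$ and $\nabla^2f_n\succeq\lambda I$ on $\{|\theta-\theta_0|\le r\}$.
2. Global optima exist with $|\theta_n^\star-\theta_0|\le r/8$, $|\mu_n^\star-\theta_0|\le r/8$ and $L_n^\star\preceq\bar l\,I$.

These are quantitative forms of the smoothness, local convexity and consistency properties studied by Xu and Campbell (2022). We take them as hypotheses, and the local stage uses $r$, $\lambda$ and $\ell$ as inputs.

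**Corollary 1.** Let $\Theta$ be compact and convex with $\Pi_0(\Theta)>0$. Suppose that the hypotheses of Theorem 1 hold for $t(\theta)=\theta$ and the prior conditioned on $\Theta$. Run Algorithm 2 with that prior, call its output $\hat\theta$, and let $\varepsilon$ be the right side of (2). With probability at least

$$\mathbb P(\mathcal E_n)-\Pi_0(\Theta^c)-64\varepsilon^2/r^2,$$

both of the following hold for the original posterior.

1. Projected gradient descent for $f_n$ on $\{|\theta-\hat\theta|\le r/4\}$, started at $\hat\theta$ with step $1/\ell$, is within $r(1-\lambda/\ell)^k$ of $\theta_n^\star$ after $k$ steps.
2. Projected stochastic gradient descent for $F_n$ on
$$\mathcal C=\big\{|\mu-\hat\theta|\le r/4,\ (n\ell)^{-1/2}I\preceq L\preceq\bar l\,I\big\},$$
with one draw of $Z$ and step $2/(\lambda k)$ at iteration $k$, has mean squared distance $O\big(d\ell^2r^2/(\lambda^2k)\big)$ from $(\mu_n^\star,L_n^\star)$ at that iteration.

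Thus the initialization fails with probability at most $\Pi_0(\Theta^c)+\delta$ as soon as $a\le r\sqrt\delta/32$. The sample size and cost needed are polynomial in $d$, $B$, $V$, $D$, $1/r$ and $1/\delta$.

## 4 Computational theory

### 4.1 Models that have a guide

Let $R=\max_{\mu\in\mathcal K}|\mu|$, and call $\kappa(\mu,\mu')=\frac12(1+\langle\mu,\mu'\rangle/R^2)$ the affine kernel.

**Proposition 1.** Under Assumption 1, each of the following conditions provides a guide.

**(a) A monotone moment** ($c=1$, $\kappa\equiv1$). Some $T\in L^2(Q;\mathbb R^d)$ and $\lambda>0$ satisfy $\langle P_\theta T-P_\mu T,\theta-\mu\rangle\ge\lambda|\theta-\mu|^2$ on $\Theta$. Then $V=Q|T-QT|^2/\lambda^2$ and $a=0$.

**(b) A nearly unbiased statistic** ($c=0$, affine kernel). Some $T\in L^2(Q;\mathbb R^p)$ satisfies $\int|P_\theta T-t(\theta)|^2\,\Pi_0(d\theta)\le a^2$. Then $V=2Q|T|^2+2pR^2$.

**(c) A convex surrogate** ($c=0$, any kernel). Some loss $\rho(x,\mu)$ has $\nabla_\mu\rho\in\mathcal H$. For each $\theta$, its risk $\mu\mapsto P_\theta\rho(\cdot,\mu)$ is differentiable under the integral, $\lambda$-strongly convex on $\mathcal K$, and minimized there at $t(\theta)$. Then $V=\|\nabla_\mu\rho\|_{\mathcal H}^2/\lambda^2$ and $a=0$.

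**(d) A guide after preprocessing.** For some Markov kernel $W$, the model $(P_\theta W)$ with reference $QW$ has a $(V,a)$-guide. Then the original model has one too.

**(e) A solvable random-effects model** ($c=0$, affine kernel). There is an estimator based on $m$ observations with the following property. For every finitely supported distribution $G$ on $\Theta$, given i.i.d. data from $\int P_\theta\,G(d\theta)$, it is within $b$ of $\int t\,dG$ with probability at least $2/3$. Then
$$V=2\big(R+9bm\sqrt{pB}\big)^2+2pR^2,\qquad a=b\sqrt p.$$

In case (a), a statistician who knows $T$ can solve the moment equation as a monotone variational inequality (Juditsky and Nemirovski 2019). The standard error bound for that estimator is $\sqrt{\beta V/n}$. Theorem 1 approaches the same bound, with the same constant, without knowing $T$.

Case (d) shows that recording extra variables cannot destroy a guide, although it can add local maxima to the likelihood.

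Case (e) rests on the duality between two-point lower bounds and linear estimators (Donoho and Liu 1991; Polyanskiy and Wu 2019). Its hypothesis is purely statistical, since the estimator in it may take unlimited time. Under Assumption 1 with polynomial $B$, polynomial sample complexity in the random-effects model therefore implies polynomial computation in the original model.

Theorem 1 can also be applied to blocks of $k$ observations, with $B^k$ in place of $B$. Blocks of logarithmic length are affordable when $B$ is constant.

### 4.2 Estimators of bounded order

The next result needs no guide. For a target $t:\Theta\to[-1,1]$, let

$$\mathrm{MMSE}_{\le k}=\inf_f\ \mathbb E\big(f(X_{1:n})-t(\theta_0)\big)^2,$$

where the infimum is over all $f=\sum_{|S|\le k}f_S\big((X_i)_{i\in S}\big)$ with arbitrary measurable $f_S$. This class contains all U-statistics of order $k$ and all polynomials of degree $k$.

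**Theorem 2.** Suppose Assumption 1 holds with known $B$. For all $1\le k\le n$ and $\varepsilon\in(0,1)$, there is a black-box algorithm of cost $(2nB/\varepsilon)^{O(k)}$ whose output satisfies

$$\mathbb E\big(\hat t-t(\theta_0)\big)^2\le\mathrm{MMSE}_{\le k}+\varepsilon.$$

The number of operations does not depend on the dimension of the parameter or of an observation. The algorithm hides each real observation in a list of draws from $Q$, a device familiar from conditional importance resampling (Andrieu et al. 2010). Positions in these lists then serve as data over an alphabet of polynomial size, and the best estimator of order $k$ is learned by linear regression. Vector targets can be treated one coordinate at a time.

### 4.3 Optimality

**Theorem 3.** Let $B\ge2$, $V>0$ and $M\in\mathbb N$. There is a model with $d=1$ that satisfies Assumption 1 and has a $(V,0)$-guide for $c=1$ and $\kappa\equiv1$, in which the following holds. Every black-box algorithm that evaluates $\phi_\theta$ at no more than $M$ values of $\theta$ has

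$$\mathbb E|\hat\theta-\theta_0|^2\ge\frac{BV}{1024\,M},$$

whatever the sample size, the number of simulations and the amount of arithmetic.

With $N=\lceil M/2\rceil$, the squared bound in Theorem 1 tends to at most $4BV/M$ as $n,K\to\infty$. Thus $BV/\varepsilon^2$ is the exact order of the number of parameter values needed. In particular, the dependence on $B$ cannot be removed.

### 4.4 The posterior density does not suffice

A *posterior query* at $\theta$ returns the value and all derivatives of $\log\pi_n(\cdot)-\log\pi_n(0)$ at $\theta$. A *posterior-only algorithm* may know the model, use randomness and compute without limit, but it sees the data only through posterior queries.

This class contains the smoothed-mode initializer. It also contains the full-data versions of variational inference, Langevin and Hamiltonian Monte Carlo, and likelihood tempering. Methods that evaluate likelihoods of subsamples are outside it.

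**Theorem 4.** For every $d\ge2$ there is a model with prior $\mathcal N(0,I_d)$ and log-likelihood $C^\infty$ in $\theta$, satisfying Assumption 1 with $Q=P_0$ and $B=640$, such that the following hold for all $n\ge d^{26}$.

1. Algorithm 2, run at cost $d^{O(1)}$ and followed by one posterior query, yields a Gaussian $\hat\nu$ with
$$\mathbb E\,\mathrm{TV}(\hat\nu,\Pi_n)=O(d^{-2}).$$
2. If a posterior-only algorithm makes at most $M$ queries and outputs a distribution $\nu$, then
$$\mathbb E\,\mathrm{TV}(\nu,\Pi_n)\ge1-M2^{-d}-O(d^{-2}).$$

The implied constants are absolute.

The posterior in this model is nearly Gaussian and is determined by the query answers, yet it cannot be located efficiently from them. The signal in the likelihood ratios is absent from the first $d+1$ moments of their logarithms, so summing log-likelihoods over the data hides it. A related gain from transforming observations before averaging occurs in single-index models (Damian et al. 2024).

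Theorem 4 is an oracle separation. An observation contains a table of $2^d$ entries, of which a likelihood evaluation reads one. The model is identifiable outside a set of small prior probability.

## 5 Examples

We give three analytical illustrations and report no numerical experiments. In each example the covariate distribution can be simulated.

**Binary and bounded regression.** Let $X=(Z,Y)$ with $Y\in\{0,1\}$, and let the law of $Z$ be free of $\theta$. Under $Q$, let $Y$ be a fair coin independent of $Z$. Then $\phi_\theta\le2$, so $B=2$ and $\beta\le2$ for any regression function. Similarly, if $Y=h_\theta(Z)+\xi$ with $\xi\sim\mathcal N(0,1)$ and $|h_\theta|\le H$, the reference $h=0$ gives $B=e^{3H^2/2}$.

**Many local optima.** Let $\Theta$ be the unit ball and

$$Y=\tanh\langle\theta,Z\rangle+u_\theta(Z')+\xi,$$

where $Z\sim\mathcal N(0,I)$, $Z'$ and $\xi\sim\mathcal N(0,1)$ are independent, and $u$ is any measurable function bounded by one. The mean of $T=YZ$ has Jacobian $\mathbb E[\tanh'(\langle\theta,Z\rangle)ZZ^\top]\succeq\lambda I$ on $\Theta$, for an absolute $\lambda>0$. Hence $B=e^6$ and $V=O(d)$, whatever $u$ is.

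Now take $u_\theta(Z')=\cos(\omega\theta_J+\zeta)$, where $Z'=(J,\zeta)$ consists of a uniform index and an independent uniform phase. This adds $\frac1{2d}\sum_j\big(1-\cos\omega(\theta_j-\theta_{0j})\big)$ to the population negative log-likelihood. The number of local minima grows without bound as $\omega\to\infty$, while the guarantee with $\eta_n\le(2B^2/n)^{1/4}$ does not change.

**A symmetry.** Let $|\theta|=1$, $Z\sim\mathcal N(0,I)$ and $\mathbb P(Y=1\mid Z)=g(\langle\theta,Z\rangle)$, with $g$ even and $\gamma=\mathbb E[g(Z_1)(Z_1^2-1)]\ne0$. The sign of $\theta$ is not identified. The statistic $Y(ZZ^\top-I)/\gamma$ is unbiased for $t(\theta)=\theta\theta^\top$. With $\mathcal K$ the unit Frobenius ball, Theorem 1 applies with $B=2$, $V=O(d^2/\gamma^2)$ and $a=0$.

## 6 Conclusion

For well-specified models with moderate single-observation likelihood ratios, an initializer does not have to be derived by hand. If a stable estimating equation of moderate norm exists, or an accurate estimator of bounded order, then a black-box algorithm achieves comparable prior-averaged accuracy at polynomial cost. Theorem 4 shows that no algorithm confined to posterior queries has this property.

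Several questions remain open. Our bounds average over the prior and make no claim for each fixed parameter. The total cost is a polynomial of high degree, and only the number of parameter values has been shown to be optimal. We do not treat misspecified models. It would also be useful to know for which priors the kernel restriction on the dependence of a guide on $\mu$ can be removed.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

For the analysis, run all $N$ training rounds. Put

$$e_s=t(\theta_s)-\hat\mu_s,\qquad \delta_s^2=\mathbb E|e_s|^2,\qquad \bar\delta^2=\frac1N\sum_{s=1}^N\delta_s^2,\qquad A_s^2=\mathbb E\|\psi_s\|_{\mathcal H}^2.$$

The real pair $(\theta_0,X_{1:n})$ and the simulated pair $(\theta_s,X^{(s)}_{1:n})$ have the same law, and each is independent of $\psi_s$. Hence $\mathbb E|\hat t-t(\theta_0)|^2=\bar\delta^2$.

**Step 1: the updates.** Let $g_s=\psi_{s+1}-\psi_s$. By the reproducing property, every $\psi\in\mathcal H$ satisfies

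$$\langle\psi,g_s\rangle_{\mathcal H}=\big\langle G_\psi(\theta_s,\hat\mu_s),e_s\big\rangle.\tag{3}$$

Likelihood ratios are nonnegative, so $(\phi_{\theta_s}-c\phi_{\hat\mu_s})^2\le\phi_{\theta_s}^2+c\phi_{\hat\mu_s}^2$. Therefore

$$\|g_s\|_{\mathcal H}^2\le2B|e_s|^2.\tag{4}$$

Write $\Psi_s(x)=\psi_s(x,\cdot)\in\mathcal G^p$. Since $\kappa(\mu,\mu)\le1$, evaluation at any $\mu$ is a contraction from $\mathcal G^p$ to $\mathbb R^p$. Hölder's inequality gives $Q[\phi_\theta\phi_{\theta'}^2]\le B^2$ for $\theta,\theta'\in\Theta$. By Minkowski's inequality, for every $\theta\in\Theta$,

$$\big(P_\theta\|\Psi_s\|^2\big)^{1/2}\le\sqrt2B\sum_{j<s}|e_j|\le\sqrt2BND.\tag{5}$$

Let $\sigma_s^2=\mathbb E\,P_{\theta_s}\|\Psi_s\|^2$. From the independence of $\theta_s$ and $\psi_s$, and from (5), we obtain

$$\sigma_s\le\sqrt\beta\,A_s\quad(\text{if }\beta<\infty),\qquad\sigma_s\le\sqrt2B\sum_{j<s}\delta_j.\tag{6}$$

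**Step 2: the inner loop.** We use the standard regret bound for adaptive steps (Streeter and McMahan 2010). Let $\gamma_k=D/\sqrt{2S_k}$. Steps with $S_k=0$ contribute nothing and can be ignored. For $u\in\mathcal K$, projection gives

$$2\langle v_k,u-\mu_k\rangle\le\gamma_k^{-1}\big(|\mu_k-u|^2-|\mu_{k+1}-u|^2\big)+\gamma_k|v_k|^2.$$

The steps $\gamma_k$ are nonincreasing, and $\sum_k|v_k|^2/\sqrt{S_k}\le2\sqrt{S_K}$. Summing over $k$ gives

$$\sum_{k=1}^K\langle v_k,u-\mu_k\rangle\le D\sqrt{2S_K}.\tag{7}$$

Consider round $s$. Let $\hat P$ be the empirical distribution of its data, and let

$$\hat G(\mu)=\hat P\psi_s(\cdot,\mu)-cP_\mu\psi_s(\cdot,\mu).$$

Given $\psi_s$, $\theta_s$, the data and the earlier inner steps, $v_k$ has mean $\hat G(\mu_k)$. Moreover $|v_k|\le\hat P\|\Psi_s\|+c\|\Psi_s(\tilde X_k)\|$, so (5) gives $\mathbb E|v_k|^2\le8B^2N^2D^2$. Take $u=t(\theta_s)$ in (7) and recall that $\hat\mu_s$ is a uniformly chosen iterate. Then

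$$\mathbb E\big\langle\hat G(\hat\mu_s),e_s\big\rangle\le\omega,\qquad\omega:=4BND^2/\sqrt K.$$

Uniformly in $\mu$, we have $|G_{\psi_s}(\theta_s,\mu)-\hat G(\mu)|\le\|(P_{\theta_s}-\hat P)\Psi_s\|$. The right side is the norm of a centered mean of $n$ conditionally i.i.d. Hilbert-valued variables, so its second moment is at most $\sigma_s^2/n$. By (3) and Cauchy–Schwarz,

$$\mathbb E\langle\psi_s,g_s\rangle_{\mathcal H}\le\omega+\sigma_s\delta_s/\sqrt n.\tag{8}$$

**Step 3: the norm grows slowly.** Set $b_s=2B\delta_s^2+2\omega$. Expanding $\|\psi_s+g_s\|_{\mathcal H}^2$ and using (4) and (8),

$$A_{s+1}^2\le A_s^2+2\sigma_s\delta_s/\sqrt n+b_s,\qquad A_1=0.$$

We claim that

$$A_{N+1}\le\eta_n\sum_s\delta_s+\Big(\sum_sb_s\Big)^{1/2}.\tag{9}$$

The first bound in (6) gives $A_{s+1}^2\le(A_s+\sqrt{\beta/n}\,\delta_s)^2+b_s$. For nonnegative $x,y,b$ we have $(x+\sqrt y)^2+b\le(x+\sqrt{y+b})^2$. Induction then proves (9) with $\sqrt{\beta/n}$ in place of $\eta_n$.

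The second bound in (6), after summing the recursion, gives

$$A_{N+1}^2\le\sqrt{2B^2/n}\,\Big(\sum_s\delta_s\Big)^2+\sum_sb_s.$$

This proves (9) with $(2B^2/n)^{1/4}$ in place of $\eta_n$, and the claim follows.

Since $\sum_s\delta_s\le N\bar\delta$, inequality (9) implies

$$A_{N+1}/N\le\big(\eta_n+\sqrt{2B/N}\big)\bar\delta+\sqrt{8B}\,DK^{-1/4}.\tag{10}$$

**Step 4: comparison with the guide.** Let $\psi^\star$ be a $(V,a)$-guide. By (1), (3) and Cauchy–Schwarz,

$$\sqrt V A_{N+1}\ge\mathbb E\langle\psi^\star,\psi_{N+1}\rangle_{\mathcal H}=\sum_s\mathbb E\langle\psi^\star,g_s\rangle_{\mathcal H}\ge\sum_s(\delta_s^2-a\delta_s)\ge N(\bar\delta^2-a\bar\delta).$$

Combining this with (10),

$$\bar\delta^2\le\big(a+\sqrt V\eta_n+\sqrt{2BV/N}\big)\bar\delta+\sqrt{8BV}\,DK^{-1/4}.$$

For nonnegative numbers, $x^2\le yx+z$ implies $x\le y+\sqrt z$. This proves (2).

**Cost.** Each $\psi_s$ has fewer than $N$ terms and involves at most $2(N-1)$ parameter values. A call to Algorithm 1 computes the empirical means of their likelihood ratios once, at cost $O(Nn)$. Each inner step then costs $O(Np)$. There are at most $N$ calls. ∎

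### A.2 Proof of Corollary 1

By Theorem 1 and Markov's inequality, $\mathcal E_n$ and $|\hat\theta-\theta_0|\le r/8$ both hold with the stated probability. Work on that event.

The ball of radius $r/4$ around $\hat\theta$ contains $\theta_n^\star$ and $\mu_n^\star$, and it lies within $3r/8$ of $\theta_0$. On this ball $\lambda I\preceq\nabla^2f_n\preceq\ell I$. A projected gradient step therefore fixes $\theta_n^\star$ and contracts distances by $1-\lambda/\ell$. This proves statement 1.

Let $u$ be a unit eigenvector of $L_n^\star$ with eigenvalue $l$. Stationarity in the direction $uu^\top$ and Gaussian integration by parts give

$$\frac1{nl}=l\,\mathbb E_Z\big[u^\top\nabla^2f_n(\mu_n^\star+L_n^\star Z)u\big]\le l\ell.$$

Hence $L_n^\star\succeq(n\ell)^{-1/2}I$, and the global variational optimum lies in $\mathcal C$.

For $(\mu,L)\in\mathcal C$, let $E$ be the event that $|\mu+LZ-\theta_0|>r$. It implies $\bar l|Z|>r/2$, so its probability is at most $4\bar l^2d/r^2=\lambda^2/(49\ell^2)$.

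Fix a direction $(u,H)$ with $H$ symmetric, and put $v=u+HZ$. Since $v$ is Gaussian, $\mathbb E|v|^4\le3(\mathbb E|v|^2)^2$. Since $-\log\det$ is convex, the second derivative of $F_n$ in this direction is at least

$$\lambda\,\mathbb E|v|^2-2\ell\,\mathbb E\big[|v|^21_E\big]\ \ge\ \lambda\Big(1-\frac{2\sqrt3}7\Big)\mathbb E|v|^2\ \ge\ \frac\lambda2\big(|u|^2+\|H\|_F^2\big).$$

Thus $F_n$ is $\lambda/2$-strongly convex on $\mathcal C$. This splitting of the expectation follows Xu and Campbell (2022).

On $\mathcal C$ we have $|\nabla f_n(\mu+LZ)|\le\ell(r+\bar l|Z|)$. We also have $n^{-1}\|L^{-1}\|_F\le\sqrt{d\ell/n}\le\ell r$, because $(n\ell)^{-1/2}\le\bar l$. The reparametrization gradient therefore has second moment at most $\Gamma^2=O(d\ell^2r^2)$.

Lemma 1 of Rakhlin et al. (2012) concerns a $\lambda'$-strongly convex objective on a convex set, with unbiased gradient estimates of second moment at most $\Gamma^2$. It states that projected stochastic gradient descent with steps $1/(\lambda'k)$ has mean squared distance at most $4\Gamma^2/(\lambda'^2k)$ from the minimizer. Taking $\lambda'=\lambda/2$ proves statement 2. ∎

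### A.3 Proof of Proposition 1

**(a)** Take $\psi(x,\mu)=(T(x)-QT)/\lambda$.

**(b)** Take $\psi(x,\mu)=T(x)-\mu$ and $\alpha(\theta)=|P_\theta T-t(\theta)|$. Inequality (1) follows from Cauchy–Schwarz. The affine kernel has feature map $(1,\mu/R)/\sqrt2$, so $\|\psi_j(x,\cdot)\|_{\mathcal G}^2\le2T_j(x)^2+2R^2$.

**(c)** Take $\psi=-\nabla_\mu\rho/\lambda$, and let $\mathcal R$ denote the risk under $P_\theta$. Strong convexity and optimality of $t(\theta)$ give

$$\langle\nabla\mathcal R(\mu),\mu-t(\theta)\rangle\ge\lambda|\mu-t(\theta)|^2+\langle\nabla\mathcal R(t(\theta)),\mu-t(\theta)\rangle\ge\lambda|\mu-t(\theta)|^2.$$

**(d)** If $\psi'$ is a guide for the processed model, take $\psi(x,\cdot)=\int\psi'(y,\cdot)\,W(x,dy)$. The drift is unchanged, and the norm does not increase by Jensen's inequality.

**(e)** Fix a coordinate $j$ and finitely supported distributions $G,G'$. Let

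$$\Delta=\Big\|\int\phi_\theta\,d(G-G')\Big\|_{L^2(Q)}.$$

If $\Delta\le1/(2m)$, the two laws of $m$ observations are within $m\Delta/2\le1/4$ in total variation. The two success events of the estimator must then intersect, so $|\int t_j\,d(G-G')|\le2b$.

For larger $\Delta$, apply this to $G$ and $(1-w)G+wG'$ with $w=1/(2m\Delta)$. It gives $|\int t_j\,d(G-G')|\le4bm\Delta$. In both cases,

$$\min_{\|u\|_{L^2(Q)}\le4bm}\ \int\big(t_j(\theta)-P_\theta u\big)\,d(G-G')=\int t_j\,d(G-G')-4bm\Delta\le2b.$$

The ball of functions $u$ is convex and weakly compact. The objective is affine in $(G,G')$, and it is affine and weakly continuous in $u$. By Ky Fan's minimax theorem, a single $u_j$ in the ball makes the objective at most $2b$ for all $G,G'$.

Taking point masses shows that $t_j(\theta)-P_\theta u_j$ has oscillation at most $2b$ on $\Theta$. It is therefore within $b$ of a constant $z_j$. Put $T_j=u_j+z_j$, so that $|P_\theta T-t(\theta)|\le b\sqrt p$ on $\Theta$.

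Since $|P_\theta u_j|\le4bm\sqrt B$, we have $|z|\le R+\sqrt p\,(4bm\sqrt B+b)$. Hence $(Q|T|^2)^{1/2}\le R+9bm\sqrt{pB}$. Now apply (b). ∎

### A.4 Proof of Theorem 2

**Step 1: a regression bound.** We use the predictor of Forster and Warmuth (2002), with a short proof of the bound that we need.

Let $(z_i,y_i)_{i=1}^{N+1}$ be i.i.d. in $\mathbb R^P\times[-1,1]$. Let $H$ be the orthogonal projection onto the column space of the matrix with rows $z_i$. Put $h_i=H_{ii}\in[0,1]$ and $\tilde y=Hy$. The prediction $\hat y_i=(1-h_i)(\tilde y_i-h_iy_i)$ does not depend on $y_i$, and

$$\hat y_i-y_i=(1-h_i)(\tilde y_i-y_i)-h_i(2-h_i)y_i.$$

By convexity, $(\hat y_i-y_i)^2\le(\tilde y_i-y_i)^2+4h_i$. Sum over $i$, and use $\sum_ih_i\le P$, the least-squares property of $\tilde y$, and exchangeability. For every fixed $w$, this gives

$$\mathbb E(\hat y_{N+1}-y_{N+1})^2\le\mathbb E(\langle w,z_1\rangle-y_1)^2+4P/N.\tag{11}$$

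Clipping the prediction to $[-1,1]$ preserves (11).

**Step 2: reduction to a finite alphabet.** Put $\delta=\varepsilon/8$ and $M=\lceil2nB/\delta^4\rceil$. For each $i$, draw a uniform position $I_i\in\{1,\dots,M\}$ and set $x_{iI_i}=X_i$. Fill the other entries of the $n\times M$ array $\mathbf x$ with independent draws from $Q$.

Define a second law $\mathbb S$ for $(\theta,\mathbf x,I)$. Under $\mathbb S$, the parameter $\theta\sim\Pi_0$ and the array $\mathbf x\sim Q^{\otimes nM}$ are independent. Given these, the $I_i$ are independent, and $I_i=l$ with probability proportional to $\phi_\theta(x_{il})$. If a row has zero total weight, $I_i$ is uniform.

The real law of $(\theta_0,\mathbf x,I)$ has density $M^{-n}\prod_i\phi_\theta(x_{iI_i})$ with respect to the product of $\Pi_0$, $Q^{\otimes nM}$ and counting measure. Its density with respect to $\mathbb S$ is therefore

$$W(\theta,\mathbf x)=\prod_{i=1}^n\frac1M\sum_{l=1}^M\phi_\theta(x_{il}).$$

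We have $\mathbb E_{\mathbb S}W=1$ and $\mathbb E_{\mathbb S}(W-1)^2\le(1+B/M)^n-1\le\delta^4$. Let $\chi=1\{W\ge1-\delta\}$. Cauchy–Schwarz and Chebyshev's inequality give

$$\mathbb E_{\mathbb S}|W-\chi|\le\mathbb E_{\mathbb S}|W-1|+\mathbb S(W<1-\delta)\le2\delta^2.\tag{12}$$

**Step 3: the algorithm.** Let $z(I)$ list the indicators of the events $\{I_S=j\}$, for all $|S|=k$ and $j\in\{1,\dots,M\}^k$. Its length is $P\le(nM)^k$.

Draw $N=\lceil8P/\varepsilon\rceil$ independent pairs $(\theta,I)$ from $\mathbb S(\cdot\mid\mathbf x)$, and form the training examples $(\chi z(I),\chi t(\theta))$. Output the clipped prediction $\hat t$ of Step 1 at the feature vector of the real positions. This uses $NnM$ likelihood evaluations and linear algebra of cost polynomial in $N$ and $P$. The total cost is $(2nB/\varepsilon)^{O(k)}$.

**Step 4: the risk.** Let $f$ be any estimator of order $k$. For fixed $\mathbf x$, the value $f(x_{1I_1},\dots,x_{nI_n})$ is a linear function of $z(I)$.

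Apply (11) conditionally on $\mathbf x$, with the test pair also drawn from $\mathbb S(\cdot\mid\mathbf x)$. When the test pair has $\chi=1$, the prediction in (11) equals $\hat t$. Since $\chi\le W/(1-\delta)$,

$$\mathbb E_{\mathbb S}\big[\chi(\hat t-t)^2\big]\le\mathbb E_{\mathbb S}\big[\chi(f-t)^2\big]+\frac\varepsilon2\le\frac{\mathbb E(f-t)^2}{1-\delta}+\frac\varepsilon2.$$

Given $\mathbf x$, the training examples have the same law in both experiments and are independent of the test pair. Also $(\hat t-t)^2\le4$. By (12),

$$\mathbb E(\hat t-t)^2=\mathbb E_{\mathbb S}\big[W(\hat t-t)^2\big]\le\frac{\mathrm{MMSE}_{\le k}}{1-\delta}+\frac\varepsilon2+8\delta^2.$$

Because $\mathrm{MMSE}_{\le k}\le1$, the right side is at most $\mathrm{MMSE}_{\le k}+\varepsilon$. ∎

### A.5 Proof of Theorem 3

Let $J=8M$, $\rho^2=(B-1)V/J$ and $\Theta=[-\rho,\rho]$. The prior is uniform on equally spaced points $-\rho=\vartheta_1<\dots<\vartheta_J=\rho$.

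Under $Q$, an observation $x\in\{0,1\}^J$ has independent Bernoulli$(1/B)$ coordinates. Set $\phi_{\vartheta_j}(x)=Bx_j$, and interpolate linearly in $\theta$ between grid points. Then $Q\phi_\theta^3=B^2$ at the grid points, and Assumption 1 follows by convexity.

The statistic

$$T(x)=\frac1{B-1}\sum_j\vartheta_j(Bx_j-1)$$

satisfies $P_\theta T=\theta$ on $\Theta$ and $QT^2=\sum_j\vartheta_j^2/(B-1)\le V$. It is therefore a $(V,0)$-guide.

A draw from $P_{\vartheta_j}$ is a draw from $Q$ with coordinate $j$ overwritten by one. Couple the real data to a sample from $Q$ in this way. Run the algorithm on the $Q$-sample with the same simulations and internal randomness.

That run is independent of $\theta_0$, and it reads at most $2M=J/4$ coordinates of the sample. If the index of $\theta_0$ is not among them, the real run is identical to it. Moreover, at most $(J-1)/4+1\le J/2$ grid points lie within $\rho/4$ of its output.

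So with probability at least $1/4$, the real run has error at least $\rho/4$. Its risk is at least

$$\frac{\rho^2}{64}=\frac{(B-1)V}{512M}\ge\frac{BV}{1024M}.\qquad∎$$

### A.6 Proof of Theorem 4

**Step 1: two laws with matching moments.** We use the duality between moment matching and polynomial approximation, as in Cai and Low (2011). Let $q=d+1$ and $A=6q^2$.

Suppose a polynomial $g$ of degree at most $q$ were within $1/10$ of $e^u$ on $[-A,0]$. Markov's inequality for polynomials would give $|g'|\le2q^2\cdot1.1/A<0.37$ there. But $g(0)-g(-1)\ge1-e^{-1}-0.2>0.43$, a contradiction.

By Hahn–Banach, there is a signed measure on $[-A,0]$ of total mass one in absolute value that annihilates these polynomials and integrates $e^u$ to at least $1/10$. Doubling its positive and negative parts gives probability measures $G_+$ and $G_-$. They have the same moments up to order $q$, and

$$z_+-z_-\ge1/5,\qquad z_\pm:=\int e^u\,dG_\pm\le1.$$

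Put $F_\pm=G_\pm*\mathcal N(0,1)$ and $\rho=(z_+-z_-)/(z_++z_-)\ge1/10$.

**Step 2: the model.** An observation is $X=(Y,J,S,U)$, with $U=(U_\sigma)_{\sigma\in\{\pm1\}^d}$. Under $Q$, the variables $Y\sim\mathcal N(0,I_d)$, $J\sim\mathrm{Unif}\{1,\dots,d\}$ and $S\sim\mathrm{Unif}\{\pm1\}$ are independent. Given these, the $U_\sigma$ are independent, with law $F_+$ if $\sigma_J=S$ and $F_-$ otherwise.

Let $\tau=d^{-12}$ and $\Lambda=2d^{3/2}$. Choose two smooth even functions:

- $h:\mathbb R\to[0,2d]$, with $h(0)=0$ and $h(u)=|u|$ for $\tau\le|u|\le d$;
- $w_0:\mathbb R\to[0,1]$, with $w_0(u)=0$ for $|u|\le\tau/2$ and $w_0(u)=1$ for $|u|\ge\tau$.

Put $m(\theta)=(h(\theta_j))_j/\Lambda$, so that $|m(\theta)|\le1$. Put $w(\theta)=\prod_jw_0(\theta_j)$, and let $\sigma(\theta)$ be the sign pattern of $\theta$, with any convention at zero. Define

$$\phi_\theta(X)=\frac{\exp\big(\langle m(\theta),Y\rangle-\tfrac12|m(\theta)|^2+w(\theta)U_{\sigma(\theta)}\big)}{\mathcal Z(w(\theta))},\qquad \mathcal Z(w)=\frac{e^{w^2/2}}2\int e^{wu}\,d(G_++G_-).$$

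Each $U_\sigma$ has marginal law $(F_++F_-)/2$ under $Q$, so $Q\phi_\theta=1$. The function $w$ vanishes near the coordinate hyperplanes, so $\log\phi_\theta$ is smooth in $\theta$. Also $\phi_0=1$.

For $w\in[0,1]$ we have $\mathcal Z(w)\ge e^{w^2/2}/10$ and $\mathcal Z(3w)\le e^{9w^2/2}$. Hence

$$Q\phi_\theta^3=e^{3|m(\theta)|^2}\,\frac{\mathcal Z(3w(\theta))}{\mathcal Z(w(\theta))^3}\le10^3e^6<640^2.$$

**Step 3: a guide.** Let $\mathcal R=\{\theta:\tau\le|\theta_j|\le d\text{ for all }j\}$. It is a union of boxes $\mathcal R_\sigma$, one in each orthant, and $\Pi_0(\mathcal R^c)=O(d^{-11})$.

Under every $P_\theta$, the index $J$ is uniform, and $Y\sim\mathcal N(m(\theta),I)$ is independent of $(J,S,U)$. For $\theta\in\mathcal R$, we also have $\mathbb E[S\mid J]=\rho\,\sigma(\theta)_J$. Define

$$T(X)=d\Lambda\rho^{-1}\,S\,Y_J\,\mathbf e_J,$$

where $\mathbf e_j$ is the $j$th coordinate vector. Then $P_\theta T=\theta$ on $\mathcal R$, $|P_\theta T|\le10\Lambda$ everywhere, and $Q|T|^2\le400d^5$.

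Take $\Theta=\mathbb R^d$, $\mathcal K=[-d,d]^d$ and $t=\operatorname{proj}_{\mathcal K}$. Proposition 1(b) gives a guide with $V=O(d^5)$ and $a=O(d^{-4})$. Apply Theorem 1 to the first $d^{26}$ observations, with $N=d^{13}$ and $K=d^{48}$. Its output $\hat\theta$ satisfies $\mathbb E|\hat\theta-t(\theta_0)|^2=O(d^{-8})$.

**Step 4: proof of statement 1.** Put $\sigma_0=\sigma(\theta_0)$. With probability $1-O(d^{-2})$, the ball of radius $2d^{-3}$ around $\theta_0$ lies in $\mathcal R_{\sigma_0}$ and $|\hat\theta-\theta_0|\le d^{-3}$. Call this the good event.

Given the data, $\hat\theta$ is independent of $\theta_0$. Hence

$$\mathbb E\,\Pi_n\big(\mathcal R_{\sigma(\hat\theta)}^c\big)=\mathbb P\big(\theta_0\notin\mathcal R_{\sigma(\hat\theta)}\big)=O(d^{-2}).$$

Since $\sigma(\hat\theta)=\sigma_0$ on the good event, it follows that

$$\mathbb E\,\Pi_n(\mathcal R_{\sigma_0}^c)=O(d^{-2}).\tag{13}$$

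On the box $\mathcal R_\sigma$, the posterior density is proportional to that of

$$\mathcal N_\sigma=\mathcal N\Big(\frac{n\Lambda}{n+\Lambda^2}\,\sigma\odot\bar Y,\ \frac{\Lambda^2}{n+\Lambda^2}\,I\Big),$$

where $\bar Y$ is the sample mean and $\odot$ is the coordinatewise product. Let $\hat\nu$ be the Gaussian defined by the second-order expansion of $\log\pi_n$ at $\hat\theta$, or any Gaussian if the Hessian there is not negative definite. This needs one posterior query, and $\hat\nu=\mathcal N_{\sigma_0}$ on the good event.

Given $\theta_0\in\mathcal R$, we have $\Lambda\,\sigma_0\odot\bar Y\sim\mathcal N(\theta_0,\Lambda^2I/n)$. A draw from $\mathcal N_{\sigma_0}$ then has mean squared distance from $\theta_0$ at most $2d\Lambda^2/n+d^3\Lambda^4/n^2=O(d^{-8})$. By Markov's inequality, $\mathbb E\,\mathcal N_{\sigma_0}(\mathcal R_{\sigma_0}^c)=O(d^{-2})$.

If two probability measures are proportional on a set, their total variation distance is at most the sum of the masses that they place outside it. Together with (13), this proves statement 1.

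**Step 5: proof of statement 2.** Let $W_\sigma=\sum_iU_{i\sigma}$. The answer to a posterior query at $\theta$ is a function of $\theta$, $\bar Y$ and $W_{\sigma(\theta)}$.

Under the prior, $\sigma_0$ is uniform and independent of the magnitudes $(|\theta_{0j}|)_j$. The conditional law of $(\bar Y,W_{\sigma_0})$ given $\theta_0$ depends only on those magnitudes. Thus $(\bar Y,W_{\sigma_0})$ is independent of $\sigma_0$.

Condition on $\theta_0$ and on $(Y_i,J_i,S_i,U_{i\sigma_0})_{i\le n}$. The sums $W_\sigma$ with $\sigma\ne\sigma_0$ are then independent. Each has law $G_+^{*j}*G_-^{*(n-j)}*\mathcal N(0,n)$ for some $j$.

Let $\varphi$ be the density of $\mathcal N(0,n)$. By the Hermite representation and Cauchy–Schwarz, $\|\varphi^{(k)}\|_{L^1}\le n^{-k/2}\sqrt{k!}$. Expand $\varphi(x-u)$ to order $q$ in $u$. The polynomial terms have equal integrals under $G_+$ and $G_-$. For $|u|\le A$, the remainder has $L^1(dx)$ norm at most $(A/\sqrt n)^{q+1}$. Therefore

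$$\mathrm{TV}\big(G_+*\mathcal N(0,n),\ G_-*\mathcal N(0,n)\big)\le(A/\sqrt n)^{d+2}.$$

Replace the factors $G_-$ by $G_+$ one at a time. Since $n\ge d^{26}\ge16A^2$, each $W_\sigma$ with $\sigma\ne\sigma_0$ has conditional law within

$$n(A/\sqrt n)^{d+2}\le A^24^{-d}$$

of $H=G_+^{*n}*\mathcal N(0,n)$ in total variation.

Summing over $\sigma$, the joint law of $(\sigma_0,\bar Y,(W_\sigma)_\sigma)$ is within $A^22^{-d}$ of the following experiment.

1. Draw a table of $2^d$ i.i.d. entries from $H$.
2. Independently draw a pair $(\bar Y,W^\star)$ with the law of $(\bar Y,W_{\sigma_0})$.
3. Independently draw a uniform $\sigma_0$, and overwrite that entry of the table with $W^\star$.

In this experiment, run the algorithm on the table before it is overwritten, and draw one point from its output. The queries and this point lie in at most $M+1$ orthants, which are independent of $\sigma_0$. Unless $\sigma_0$ is one of them, the run on the overwritten table is identical and its point misses $\mathcal R_{\sigma_0}$. Returning to the real experiment,

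$$\mathbb E\,\nu(\mathcal R_{\sigma_0})\le(M+1+A^2)\,2^{-d}=M2^{-d}+O(d^{-2}).$$

Finally, $\mathrm{TV}(\nu,\Pi_n)\ge\Pi_n(\mathcal R_{\sigma_0})-\nu(\mathcal R_{\sigma_0})$. Combining this with (13) proves statement 2. ∎
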